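\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sd}{\mathsf{d}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}

\title{Minimax Lower Bounds for Sparse Monge Displacements\\ under the $\ell_1$ Elastic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given samples from two probability measures on $\R^d$, the accuracy with which their Monge map can be recovered depends on the transport cost. \emph{Elastic costs} $\frac12\|z\|_2^2+\gamma\tau(z)$ impose structure on displacements, such as sparsity when $\tau=\ell_1$, and one may hope that this makes estimation easier. We study bi-Lipschitz $C^\alpha$ maps between $C^{\alpha-1}$ densities bounded below on the cube, with $d\ge3$ and $\alpha\ge1$. For $\gamma=0$, the minimax squared $L^2$ risk is known to be of order $\eta_n^2$, where $\eta_n=n^{-\alpha/(2\alpha+d-2)}$. We prove two results. \textit{(i)} For every convex, even, Lipschitz regularizer, the risk is $O(\eta_n^2+\gamma\eta_n)$. \textit{(ii)} For $\tau=\ell_1$, this bound is sharp up to logarithms for all $\gamma$ below an explicit threshold. In particular, when $\alpha\le d-2$, any fixed $\gamma>0$ \emph{halves} the minimax exponent, even if the source is known and each point moves along at most one coordinate. Strong regularization is worse still: for $\alpha=1$ and $\gamma\ge n^{(d-3)/d^2}$, the risk is at least $n^{-3/d^2}$ up to logarithms, against $n^{-2/d}$ for $\gamma=0$.
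\end{abstract}

\section{Introduction}
Many applications of optimal transport (OT) require a map between two distributions that are seen only through unpaired samples. The Monge problem selects that map by minimizing an average cost $h(x-T(x))$. The cost therefore decides both what the map looks like and how many samples are needed to find it. This paper studies the second question for costs that promote sparse displacements.

\paragraph{Rates for the estimation of OT maps.}
For the squared-Euclidean cost and $d\ge3$, bi-Lipschitz maps of smoothness $\alpha$ have minimax squared risk of order $n^{-2\alpha/(2\alpha+d-2)}$ \citep{hr,manole}. This is also the rate for estimating the marginals in squared Wasserstein distance \citep{nwb}, and stability bounds explain the agreement \citep{bm}. Faster rates hold in low-dimensional models \citep{divol}. In the other direction, \citet{bala} uses discontinuous maps to show that an OT map can be harder to estimate than its target.

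\paragraph{Does cost structure help estimation?}
\citet{cuturi} added a regularizer $\gamma\tau$ to the quadratic cost, and showed that $\tau=\ell_1$ yields maps that change only a few features of each point. \citet{klein} gave a statistical guarantee for such \emph{elastic costs}: the rate $n^{-2/(d+4)}$, under smoothness assumptions, for a quadratic subspace regularizer and fixed $\gamma$. They suggested that a large $\gamma$ could lift the curse of dimensionality for that regularizer, and asked how the rate depends on $\gamma$. Their proof reduces to the squared-Euclidean case by a linear change of variables. It does not cover $\ell_1$, the other regularizer in their benchmarks, for which we know of no minimax analysis in the literature.

\paragraph{Contributions.}
We determine how far such guarantees can go for $\ell_1$. Throughout, $d\ge3$, $\alpha\ge1$, the maps are bi-Lipschitz and $C^\alpha$, and the densities are regular (Definition~\ref{def:model}). Set
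\[
\eta_n=n^{-\frac{\alpha}{2\alpha+d-2}},\qquad \gamma_n^\star=\eta_n^{-\frac{d-2-\alpha}{\alpha+d-1}}.
\]
\begin{itemize}
\item In \S\ref{sec:upper} we prove a stability bound that needs no differentiability of the cost. It gives the risk bound $O(\eta_n^2+\gamma\eta_n)$ for every convex, even, Lipschitz regularizer.
\item In \S\ref{sec:lower} we state the main result: for $\tau=\ell_1$ and $\gamma\le\gamma_n^\star$, no estimator improves on this bound by more than logarithms. For fixed $\gamma>0$, the exponent of \citet{hr} is halved when $\alpha\le d-2$, and strictly reduced for every $\alpha$. For $\alpha=1$, a guarantee that is uniform in $\gamma$ has exponent at most $3/d^2$.
\item In \S\ref{sec:construction} we construct the hard instances. They are smooth diffeomorphisms, close to the identity, that move each point along at most one axis.
\end{itemize}

\section{Background: Elastic Costs and Minimax Risk}
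\paragraph{Monge Maps.}
An elastic cost is $h(z)=\frac12|z|^2+\gamma\tau(z)$, where $|\cdot|$ is the Euclidean norm, $\gamma\ge0$, and $\tau:\R^d\to\R$ is convex and even. A continuous map $T:\R^d\to\R^d$ is \emph{$h$-optimal} if there are continuous $f,g:\R^d\to\R$ such that
\begin{equation}\label{eq:gap}
\Delta(x,y):=h(x-y)-f(x)-g(y)\ge0,\qquad \Delta(x,T(x))=0\qquad\text{for all }x,y.
\end{equation}
Integrating \eqref{eq:gap} shows that $T$ induces an optimal coupling of $\mu$ and $T_\sharp\mu$, for every compactly supported $\mu$. Where $f$ is differentiable, $T(x)=x-\prox_{\gamma\tau}(\nabla f(x))$ \citep{cuturi}.

\paragraph{The Statistical Model.}
Fix $d\ge3$, $\alpha\ge1$ and $L>1$, and let $\Omega=[0,1]^d$. We use the usual H\"older norms, reading $C^k$ as $C^{k-1,1}$ for integers $k\ge1$ and $C^0$ as $L^\infty$. Constants $c,C$, and those in asymptotic notation, depend only on $(d,\alpha,L)$. In particular, they never depend on $\gamma$.

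\begin{defn}[Minimax Risk]\label{def:model}
The model $\cM(h)$ consists of the triples $(\mu,\nu,T)$ such that:
\begin{itemize}
\item $T$ is an $h$-optimal bijection of $\R^d$, both $T$ and $T^{-1}$ are $L$-Lipschitz, and $\|T-\Id\|_{C^\alpha}\le L$;
\item $\mu$ and $\nu=T_\sharp\mu$ are probability measures on $\Omega$ whose densities are at least $1/L$ and have $C^{\alpha-1}(\Omega)$ norm at most $L$.
\end{itemize}
Given independent i.i.d.\ samples of size $n$ from $\mu$ and from $\nu$, the minimax risk is
\[
\cR_n(h)=\inf_{\hat T}\ \sup_{(\mu,\nu,T)\in\cM(h)}\E\|\hat T-T\|^2_{L^2(\mu)}.
\]
\end{defn}

\section{On the Stability of Monge Maps for Elastic Costs}\label{sec:upper}
For the quadratic cost, the gap $\Delta$ of a Lipschitz map grows quadratically away from its graph \citep{gigli,li}. \citet{gmt} study this property for smooth costs, under the name strong $c$-concavity. It holds for every elastic cost, with a constant that does not involve $\gamma\tau$. As in the quadratic-cost arguments of \citet{carlier} and \citet{ford}, the proof compares $(x,y)$ with one well-chosen point of the graph.

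\begin{prop}\label{prop:gap}
If $T$ is $h$-optimal and $L$-Lipschitz, then $\Delta(x,y)\ge|y-T(x)|^2/(4L)$. If moreover $T$ has an $L$-Lipschitz inverse and $\tau$ is $\lambda$-Lipschitz, then
\[
\Delta(x,y)\le L|y-T(x)|^2+2\gamma\lambda|y-T(x)|.
\]
\end{prop}
\begin{proof}
For $0<t<1/L$, the contraction principle gives $x'$ with $x'=x+t(y-T(x'))$. Put $y'=T(x')$, $v=y-y'$ and $a=y'-x'$. By \eqref{eq:gap} and the convexity of $\tau$,
\begin{align*}
\Delta(x,y)&\ge\Delta(x,y)+\Delta(x',y')-\Delta(x,y')-\Delta(x',y)\\
&=h(a+(1+t)v)+h(a)-h(a+tv)-h(a+v)\ \ge\ t|v|^2.
\end{align*}
Since $|y-T(x)|\le(1+Lt)|v|$, letting $t\uparrow1/L$ proves the first claim. For the second, let $x''=T^{-1}(y)$. Expanding $h$ gives
\[
\Delta(x,y)\le\Delta(x,y)+\Delta(x'',T(x))\le\langle x-x'',T(x)-y\rangle+2\gamma\lambda|y-T(x)|,
\]
and $|x-x''|\le L|T(x)-y|$.
\end{proof}

\begin{prop}\label{prop:stab}
Let $\tau$ be $\lambda$-Lipschitz, and let $(\mu,\nu,T)$ and $(\tilde\mu,\tilde\nu,\tilde T)$ belong to $\cM(h)$. With $\delta=LW_2(\mu,\tilde\mu)+W_2(\nu,\tilde\nu)$,
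\[
\|\tilde T-T\|^2_{L^2(\tilde\mu)}\le4L\,(L\delta^2+2\gamma\lambda\delta).
\]
\end{prop}
\begin{proof}
Let $\Delta$ be the gap of $T$. The map $\tilde T$ minimizes the integral of $\Delta$ among couplings of $\tilde\mu$ and $\tilde\nu$. Let $(Y',Y)$ be an optimal pair for $W_2(T_\sharp\tilde\mu,\tilde\nu)$, which is at most $\delta$. Then $\int\Delta(x,\tilde T(x))\,d\tilde\mu\le\E\Delta(T^{-1}(Y'),Y)$. Apply Proposition~\ref{prop:gap} to both sides.
\end{proof}

Combined with density estimation, this yields the following rate (see Appendix~\ref{app:upper}).

\begin{thm}\label{thm:upper}
If $\tau$ is convex, even and $\lambda$-Lipschitz, then $\cR_n(h)\le C(\eta_n^2+\gamma\lambda\eta_n)$ for all $n\ge1$ and $\gamma\ge0$.
\end{thm}

\section{The $\ell_1$ Elastic Cost}\label{sec:lower}
From now on the cost is $h_\gamma(z)=\frac12|z|^2+\gamma\|z\|_1$. We need to certify that a prescribed displacement field is optimal, and use a converse to the proximal formula. Positive parts and inequalities between vectors are understood coordinatewise.

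\begin{defn}[Admissible Field]
A smooth field $z:\R^d\to\R^d$ is \emph{$\gamma$-admissible} if there is a Lipschitz $F:\R^d\to\R$ such that, almost everywhere, $z=(\nabla F)_+$ and $\partial_jF\ge-2\gamma$ for all $j$.
\end{defn}

\begin{prop}\label{prop:cert}
If $z$ is $\gamma$-admissible and $\frac12$-Lipschitz, then $S=\Id+z$ and $S^{-1}$ are $h_\gamma$-optimal.
\end{prop}
\begin{proof}
The function $\varphi(x)=F(x)+\gamma\sum_jx_j$ satisfies $\nabla\varphi\in\partial h_\gamma(z)$ almost everywhere. Fix $y$ and set $U(x)=h_\gamma(y-x)+\varphi(x)$. Outside a null set, $U$ is differentiable and, by monotonicity of $\partial h_\gamma$,
\[
\langle\nabla U(x),y-S(x)\rangle=\langle\nabla\varphi(x)-\nabla h_\gamma(y-x),\,(y-x)-z(x)\rangle\le0.
\]
The flow of $\dot x=y-S(x)$ consists of diffeomorphisms. By Fubini's theorem, almost every trajectory avoids the null set at almost all times, so the locally Lipschitz function $U$ is nonincreasing along it. Every trajectory converges to $S^{-1}(y)$, because $S$ is strongly monotone. Hence $U\ge U(S^{-1}(y))$ almost everywhere, and everywhere by continuity. This is \eqref{eq:gap} for $S$, with $f=-\varphi$ and $g(y)=U(S^{-1}(y))$. Since $h_\gamma$ is even, exchanging $f$ and $g$ handles $S^{-1}$.
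\end{proof}

We apply this with the uniform source $\mu_0$ on $\Omega$. Suppose that $z$ is $\gamma$-admissible, that $S(\Omega)=\Omega$, and that $\|z\|_{C^\alpha}$ is below a small constant. Then $T_z:=S^{-1}$ satisfies $\|T_z-\Id\|_{C^\alpha}\le C\|z\|_{C^\alpha}$, and $(T_z)_\sharp\mu_0$ has density $\det(I+\nabla z)\ge\frac12$, which is within $C\|z\|_{C^\alpha}$ of $1$ in $C^{\alpha-1}$. So $T_z$ defines an element of $\cM(h_\gamma)$. For two such fields and $x=y+z(y)$, we have $|T_z(x)-T_{z'}(x)|\ge\frac23|z(y)-z'(y)|$. Therefore
\begin{equation}\label{eq:inverse}
\|T_z-T_{z'}\|^2_{L^2(\mu_0)}\ge\tfrac29\|z-z'\|^2_{L^2(\Omega)}.
\end{equation}

\subsection{Statistical Limits for Sparse Monge Maps}
\begin{thm}\label{thm:lower}
There are constants $C$ and $n_0$, depending only on $(d,\alpha,L)$, such that for all $n\ge n_0$ and all $\gamma\ge0$,
\[
\cR_n(h_\gamma)\ \ge\ (\log n)^{-C}\min\Big\{\eta_n^2+\gamma\eta_n,\ \ \eta_n^{\frac{2\alpha+1}{\alpha+d-1}}\Big\}.
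\]
The bound holds even if the source is known to be $\mu_0$. When $\gamma\ge\eta_n$, it holds even if, in addition, $T(x)-x$ is known to have at most one nonzero coordinate for every $x$.
\end{thm}

The second term of the minimum equals $\gamma_n^\star\eta_n$. Its exponent $(2\alpha+1)/(\alpha+d-1)$ is always less than $2$, and is at most $1$ exactly when $\alpha\le d-2$. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus give the following.

\begin{cor}\label{cor}
Up to powers of $\log n$, as $n\to\infty$:
\begin{enumerate}
\item $\cR_n(h_\gamma)$ is of order $\eta_n^2+\gamma\eta_n$, uniformly over $0\le\gamma\le\gamma_n^\star$.
\item For fixed $\gamma>0$ and $\alpha\le d-2$, $\cR_n(h_\gamma)$ is of order $n^{-\alpha/(2\alpha+d-2)}$. For fixed $\gamma>0$ and any $\alpha\ge1$, it exceeds $\cR_n(h_0)$ by a positive power of $n$.
\item For $\alpha=1$ and $\gamma\ge n^{(d-3)/d^2}$, $\cR_n(h_\gamma)$ is at least $n^{-3/d^2}$.
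\end{enumerate}
\end{cor}

Consider the number of samples needed to reach squared error $\varepsilon$ when $\alpha=1$, ignoring logarithms. It is $\varepsilon^{-d/2}$ for the quadratic cost and $\varepsilon^{-d}$ for any fixed $\gamma>0$. A sample size that suffices for every $\gamma$ is at least $\varepsilon^{-d^2/3}$.

\subsection{Connection to Density Estimation}
For every $\gamma$, the marginals in $\cM(h_\gamma)$ can be estimated with squared $W_2$ error $O(\eta_n^2)$ (Appendix~\ref{app:upper}). For fixed $\gamma>0$, the map is therefore polynomially harder to estimate than its marginals. With the quadratic cost, such a separation requires a failure of bi-Lipschitz regularity \citep{bala}. Here it occurs for maps that converge to the identity in $C^\alpha$.

\section{Two Indistinguishable Transport Networks}\label{sec:construction}
We prove Theorem~\ref{thm:lower} for $\gamma\ge\eta_n$. The range $\gamma<\eta_n$ needs only a classical argument, given in Appendix~\ref{app:small}.

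Here is the idea. We lay out a long cycle of axis-parallel pipes. Under one hypothesis a mass $J$ flows through the even pipes, and under the other through the odd pipes. Both flows produce the same density, so they cannot both be optimal. Indeed, a potential $F$ rises along used pipes and cannot fall when an unused pipe is followed backwards, so it would gain some amount $\Lambda$ around the cycle. We remove this obstruction by making the flow vanish on many tiny random holes in one wide pipe, where $F$ can drop by nearly $\gamma$. The holes cannot be detected if $J$ is slightly below $\eta_n$. The squared distance between the flows is of order $J\Lambda$, and long, thin pipes bring it up to nearly $\gamma\eta_n$.

\paragraph{A Long Cycle.}
Write $\sd(x,y)=\sum_j(y_j-x_j)_+$, which vanishes exactly when $y\le x$. The three lemmas of this section are proved in Appendix~\ref{app:lower}.

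\begin{lem}\label{lem:cycle}
For each even $M\ge2$ there are $N\asymp M^{d-1}$, with $N\ge4$, and distinct points $u_k,v_k\in\Z^d\cap[-CM,CM]^d$, indexed by $k$ modulo $N$, such that:
\begin{enumerate}
\item[(a)] $v_k-u_k$ and $v_k-u_{k+1}$ are standard basis vectors for $k\ne N-1$, and positive multiples of such vectors for $k=N-1$. Moreover, $v_0-u_0=v_{N-2}-u_{N-1}=e_d$.
\item[(b)] The last coordinate is $-1$ for $u_0,u_{N-1},v_{N-1}$, and nonnegative for all other points.
\item[(c)] $u_k\le v_l$ only if $k\in\{l,l+1\}$.
\item[(d)] $|l-k|\le CM^{d-2}(1+\sd(v_l,u_k))$ for $1\le k\le N-2$ and $0\le l\le N-2$.
\item[(e)] Call $u_0,v_0,v_{N-2},u_{N-1},v_{N-1}$ the \emph{terminals}. At most $C$ of the points agree with a terminal in some coordinate.
\end{enumerate}
\end{lem}

\paragraph{Parameters.}
Let
\begin{gather*}
r=n^{-\frac1{2\alpha+d-2}},\qquad K=\lceil\log^2n\rceil,\qquad B=K^{3^d+1},\qquad w=B^{-2},\\
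J=w^{3d+\alpha}\eta_n,\qquad s_0=\max\Big\{(\eta_n/\gamma)^{\frac1{2d-3}},\ \eta_n^{\frac1{\alpha+d-1}}\Big\}\le1.
\end{gather*}
For a small constant $c_0$, choose an even $M$ with $s:=c_0/M\in[ws_0/2,ws_0]$. Put $\Lambda=Js^{3-2d}$ and $D=w^{-d-1}\Lambda$. Since $\eta_n=r^\alpha$, substitution gives
\begin{equation}\label{eq:param}
Js^{1-d-\alpha}=O(w),\qquad K^2Jw^{1-d}r^{-\alpha}=O(w),\qquad D/w=O(w\gamma).
\end{equation}
We take $n$ large throughout. All limits are uniform over $\gamma\ge\eta_n$.

\paragraph{Pipes.}
On each axis $j$, place closed intervals $I_{j,t}$ in increasing order of the integer $t\in[-CM,CM]$. Call $I_{j,t}$ \emph{wide} if $t$ is the $j$th coordinate of a terminal. Wide intervals, and the spaces next to them, have length $w$. All other intervals and spaces have length $s\le w$. There is one exception: the space between $I_{d,-1}$ and $I_{d,0}$ is $(\frac14,\frac34)$. For $c_0$ small, all the intervals fit in $(0,1)$.

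The \emph{cell} of a lattice point $u$ is $\prod_jI_{j,u_j}$. Fix a smooth probability density supported in $(\frac13,\frac23)$. Rescale it from $[0,1]$ to each side of the cell, and let $\rho_u$ be the product density. If $u\le v$ differ only in coordinate $i$, the \emph{pipe} $Q(u,v)$ is the convex hull of their cells. It carries the field
\[
z_{u,v}=\zeta e_i,\qquad \zeta(x)=J\int_{-\infty}^{0}(\rho_u-\rho_v)(x+te_i)\,dt\ \ge0.
\]
This field is smooth and supported inside the pipe. Between the two cells, $\zeta$ does not depend on $x_i$ and has integral $J$ over each cross-section. By (a) and (e), all but $O(1)$ pipes of the cycle are \emph{thin}: they have length $3s$ and all other sides $s$. Counting spaces shows that, for $x\in Q(u',v')$ and $y\in Q(u,v)$,
\begin{equation}\label{eq:sep}
\sd(x,y)\ge s\,\sd(v',u),\qquad\text{and}\qquad \sd(x,y)\ge w\ \text{ if $u\not\le v'$ and $u$ or $v'$ is a terminal}.
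\end{equation}
Define
\[
\bar z^0=\sum_kz_{u_k,v_k},\qquad \bar z^1=\sum_kz_{u_{k+1},v_k}.
\]
By (c) and \eqref{eq:sep}, the pipes within each sum are disjoint. Both fields have divergence $J\sum_k(\rho_{u_k}-\rho_{v_k})$.

\paragraph{Random Holes.}
We hide the holes by matching moments, a method that goes back to \citet{lns}. \citet{nwr} used it for the estimation of Wasserstein distances. Consider
\[
\xi=\frac{\cos(\pi/K)-\cos V}{1-\cos(\pi/K)},\qquad\text{which satisfies }|\xi|\le K^2.
\]
Let $\pi_-$ be its law when $V$ is uniform on $\{2j\pi/K\}_{0\le j<K}$, and $\pi_+$ its law when $V$ is uniform on $\{(2j+1)\pi/K\}_{0\le j<K}$. In both cases $\E e^{\mathrm imV}=0$ for $0<|m|<K$, so the two laws share their moments of order less than $K$. The smallest atom of $\pi_-$ is $-1$, and that of $\pi_+$ is $0$. Each has mass at least $1/K$.

Two pipes cross the slab $\frac14<x_d<\frac34$, namely $P_0=Q(u_0,v_0)$ and $P_1=Q(u_{N-1},v_{N-2})$. In that slab, their fields are $\omega_0(x')e_d$ and $\omega_1(x')e_d$, where $x'=(x_1,\dots,x_{d-1})$. Fix a smooth $b\ge0$, supported in $(-1,1)$, whose integer translates sum to $1$. Set $b_a(x)=\prod_jb(x_j/r-a_j)$ and
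\[
\mathcal A=\{a\in\Z^d:\ |ra_j|\le2\text{ for }j<d,\ \ \tfrac38\le ra_d\le\tfrac58\}.
\]
Under hypothesis $\sigma\in\{0,1\}$, draw independent coefficients $\xi_{\sigma,a}\sim\pi_-$ and $\xi_{1-\sigma,a}\sim\pi_+$ for $a\in\mathcal A$, and let
\[
z^\sigma=\bar z^\sigma+e_d\sum_{p\in\{0,1\}}\sum_{a\in\mathcal A}\xi_{p,a}\,\omega_p\,b_a.
\]
The $m$th derivatives of the two terms are $O(Js^{1-d-m})$ and $O(K^2Jw^{1-d}r^{-m})$, respectively. Interpolation and \eqref{eq:param} give $\|z^\sigma\|_{C^\alpha}\to0$, uniformly over all coefficients in $[-K^2,K^2]$.

\begin{lem}\label{lem:adm}
Under hypothesis $\sigma$, $z^\sigma$ is a sum of fields of the form $\zeta e_i$, supported in disjoint boxes inside $(0,1)^d$. With probability $1-o(1)$, it is $\gamma$-admissible.
\end{lem}

By the first statement, the target density is exactly $\det(I+\nabla z^\sigma)=1+\operatorname{div}z^\sigma$, that is,
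\[
q_\xi=1+J\sum_k(\rho_{u_k}-\rho_{v_k})+\sum_{p,a}\xi_{p,a}\,\omega_p\,\partial_db_a.
\]
The hypothesis enters this formula only through the law of $\xi$.

\begin{lem}\label{lem:tv}
The total variation distance between the mixtures $\E\,q_\xi^{\otimes n}$ under the two hypotheses is $o(1)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $\gamma\ge\eta_n$]
Call $\xi$ \emph{good} if $z^\sigma$ is $\gamma$-admissible. In that case $T=T_{z^\sigma}$ belongs to the model with source $\mu_0$, and $T(x)-x=-z^\sigma(T(x))$ has at most one nonzero coordinate.

Consider the open cube of side $s$ between the two cells of a thin pipe $Q(u_k,v_k)$. By (a) and (b), it meets no other pipe of the cycle, and the random terms vanish on it. On this cube, $z^1=0$ and $\int|z^0|^2\ge J^2s^{2-d}$ by Cauchy--Schwarz. There are at least $cs^{1-d}$ such cubes. By \eqref{eq:inverse}, any two good maps from different hypotheses are at squared distance at least
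\[
\epsilon^2:=cJ^2s^{3-2d}\ \ge\ cw^{6d+2\alpha}\eta_n^2s_0^{3-2d}=cw^{6d+2\alpha}\min\Big\{\gamma\eta_n,\ \eta_n^{\frac{2\alpha+1}{\alpha+d-1}}\Big\}.
\]
Draw $\sigma$ uniformly, then $\xi$, then a sample from $q_\xi$. The source sample is independent of all three. Given an estimator $\hat T$, guess the hypothesis that has a good map closest to $\hat T$. By Lemmas~\ref{lem:adm} and~\ref{lem:tv}, with probability at least $\frac12-o(1)$ the guess is wrong and $\xi$ is good. On this event, $\|\hat T-T\|_{L^2(\mu_0)}\ge\epsilon/2$. Some good map therefore has risk at least $\epsilon^2/12$. Since $w\ge(\log n)^{-C}$ and $\gamma\eta_n\ge\eta_n^2$, the theorem follows.
\end{proof}

\noindent\textbf{Conclusion.}
The $\ell_1$ elastic cost makes displacements sparse, but over the classes studied here it makes the map polynomially harder to estimate. Our bounds match, up to logarithms, for $\gamma\le\gamma_n^\star$. They do not match when $\gamma$ is polynomially larger than $\gamma_n^\star$, which includes fixed $\gamma>0$ when $\alpha>d-2$. The results are asymptotic in $n$ for fixed $d$, and our logarithmic exponent grows exponentially with $d$. The estimator behind Theorem~\ref{thm:upper} is not an efficient algorithm, and we leave open whether the entropic estimator of \citet{cuturi} attains the same rate.

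\begin{thebibliography}{18}
\bibitem[Balakrishnan(2026)]{bala} S.~Balakrishnan. The fundamental limits of valid transport map estimation. arXiv:2606.30574, 2026.
\bibitem[Balakrishnan and Manole(2025)]{bm} S.~Balakrishnan and T.~Manole. Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326, 2025.
\bibitem[Carlier(2023)]{carlier} G.~Carlier. Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem[Cuturi et~al.(2023)]{cuturi} M.~Cuturi, M.~Klein, and P.~Ablin. Monge, Bregman and Occam: Interpretable optimal transport in high-dimensions with feature-sparse maps. In \emph{ICML}, 2023.
\bibitem[Divol et~al.(2022)]{divol} V.~Divol, J.~Niles-Weed, and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.
\bibitem[Ford(2026)]{ford} W.~Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.
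\bibitem[Gallou\"et et~al.(2022)]{gmt} A.~Gallou\"et, Q.~M\'erigot, and B.~Thibert. Strong $c$-concavity and stability in optimal transport. arXiv:2207.11042, 2022.
\bibitem[Gigli(2011)]{gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54, 2011.
\bibitem[H\"utter and Rigollet(2021)]{hr} J.-C. H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Klein et~al.(2023)]{klein} M.~Klein, A.-A. Pooladian, P.~Ablin, E.~Ndiaye, J.~Niles-Weed, and M.~Cuturi. Learning elastic costs to shape Monge displacements. arXiv:2306.11895, 2023.
\bibitem[Lepski et~al.(1999)]{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Li and Nochetto(2021)]{li} W.~Li and R.~H. Nochetto. Quantitative stability and error estimates for optimal transport plans. \emph{IMA J. Numer. Anal.}, 41, 2021.
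\bibitem[Manole et~al.(2024)]{manole} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52, 2024.
\bibitem[McShane(1934)]{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
\bibitem[Niles-Weed and Berthet(2022)]{nwb} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Niles-Weed and Rigollet(2022)]{nwr} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.
\bibitem[Peyre(2018)]{peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24, 2018.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
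\end{thebibliography}

\appendix
\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The density estimation step follows \citet{nwb}. On $\Omega$, define
\[
\|q\|_{-1}=\sup\Big\{\int q\phi:\ \int\phi=0,\ \|\nabla\phi\|_2\le1\Big\}.
\]
For probability densities $q,q'\ge1/L$, the comparison inequality of \citet{peyre} gives $W_2(q,q')\le2\sqrt L\,\|q-q'\|_{-1}$.

Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil$ on each dyadic cube of side $2^{-j}$. By Poincar\'e's inequality, $\|\phi-\Pi_j\phi\|_2\le C2^{-j}\|\nabla\phi\|_2$. Let $q$ be either marginal density and $q_n$ its empirical measure. Then $\|q-\Pi_jq\|_2\le C2^{-j(\alpha-1)}$ and $\E\|\Pi_j(q_n-q)\|_2^2\le C2^{jd}/n$. Decomposing $\Pi_m$ into $\Pi_0$ and the increments $\Pi_j-\Pi_{j-1}$ gives
\[
\big(\E\|\Pi_mq_n-q\|_{-1}^2\big)^{1/2}\le C2^{-m\alpha}+Cn^{-1/2}\sum_{j=0}^m2^{j(d/2-1)}\le C\eta_n
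\]
when $2^m\asymp n^{1/(2\alpha+d-2)}$.

Call the two resulting estimates $\hat\mu$ and $\hat\nu$. Choose $(\tilde\mu,\tilde\nu,\tilde T)\in\cM(h)$ minimizing $\|\tilde\mu-\hat\mu\|_{-1}+\|\tilde\nu-\hat\nu\|_{-1}$ to within $\eta_n$. This can be done measurably, by searching a countable family whose pairs of marginals are dense. By the triangle inequality, the quantity $\delta$ of Proposition~\ref{prop:stab} satisfies $\E\delta^2\le C\eta_n^2$. That proposition and the bound $\mu\le L^2\tilde\mu$ show that $\tilde T$ has the stated risk.
\end{proof}

\section{Proofs from Section~\ref{sec:construction}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
\emph{A path in $\Z^{d-1}$.} Write points of $\Z^{d-1}$ as $m=(m_2,\dots,m_d)$. Go from $0$ to $(1,\dots,1)$ in $d-1$ steps. Next visit all of $\{1,\dots,M\}^{d-1}$, one slice $\{m_2=\text{const}\}$ at a time. To do so, follow a fixed Hamiltonian path of $\{1,\dots,M\}^{d-2}$ that starts at $(1,\dots,1)$, alternately forwards and backwards. As $M$ is even, this ends at $(M,1,\dots,1)$. Continue straight to $(dM,1,\dots,1)$, and then to $(dM,0,\dots,0)$ in $d-2$ steps.

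Dilate this self-avoiding path by $2$, insert the midpoints of its edges, and put $H=2dM$. The resulting path $m^0,m^1,\dots$ has length $\asymp M^{d-1}$. By parity, two of its points are lattice neighbours only if they are consecutive. The coordinate $m_2$ is nondecreasing along it, and takes each value $O(M^{d-2})$ times.

\emph{Lifting.} Let $\Gamma$ be the nearest-neighbour graph on the points of $\Z^d$ with coordinate sum $0$ or $1$. If $u$ has sum $0$ and $v$ has sum $1$, then
\begin{equation}\label{eq:levels}
\|u-v\|_1=2\,\sd(v,u)+1.
\end{equation}
In particular, $u\le v$ exactly when $u$ and $v$ are adjacent. Put $\hat m=(-\sum_jm_j,\,m)$, and consider the walk
\[
\hat m^0,\quad \hat m^0\vee\hat m^1,\quad \hat m^1,\quad \hat m^1\vee\hat m^2,\quad\dots
\]
in $\Gamma$, where $\vee$ is the coordinatewise maximum. Deleting the first coordinate sends $\hat m^t$ to $m^t$, and $\hat m^t\vee\hat m^{t+1}$ to $m^t$ or $m^{t+1}$. Hence vertices of the walk that are adjacent in $\Gamma$ are visited at most four steps apart.

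In the subgraph of $\Gamma$ induced by the vertices of the walk, take a shortest path between the two endpoints. Label it
\[
u_1=0,\ v_1,\ u_2,\ \dots,\ v_{N-3},\ u_{N-2}=H(e_2-e_1).
\]
It has no chords. Its length is at least a quarter of that of the walk, so $N\asymp M^{d-1}$. Its vertices satisfy $x_1\le0$, $0\le x_2\le H$ and $x_j\ge0$ for $j\ge3$. Close it into a cycle by setting
\begin{gather*}
v_0=e_1,\qquad v_{N-2}=u_{N-2}+e_2,\qquad u_0=v_0-e_d,\qquad u_{N-1}=v_{N-2}-e_d,\\
v_{N-1}=e_1+(H+1)e_2-e_d.
\end{gather*}

\emph{Verification.} Properties (a) and (b) hold by construction. Between vertices of the shortest path, (c) follows from \eqref{eq:levels} and the absence of chords. Among $u_1,\dots,u_{N-2}$, the coordinate bounds above show that only $u_1$ lies below $v_0$, only $u_{N-2}$ lies below $v_{N-2}$, and none lies below $v_{N-1}$. The point $u_0$ has $x_1=1$, so it lies only below $v_0$ and $v_{N-1}$. The point $u_{N-1}$ has $x_2=H+1$, so it lies only below $v_{N-2}$ and $v_{N-1}$. This proves (c).

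The distance between two vertices $x,y$ along the shortest path is at most their distance along the walk, which is $O(M^{d-2}(1+|x_2-y_2|))$. Appending $v_0$ and $v_{N-2}$ preserves this bound, and \eqref{eq:levels} gives (d).

Finally, a vertex of the walk that shares a coordinate with a terminal projects to some $m^t$ that has a zero coordinate or has coordinate sum in $\{H,H+1\}$. No such point lies in the part of the path inside $[2,2M]^{d-1}$, and only $O(1)$ lie in the remaining parts. Each has two preimages in $\Gamma$, which proves (e).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
The relabelling $u_k\mapsto u_{N-1-k}$, $v_k\mapsto v_{N-2-k}$ preserves (a)--(e), up to the value of $C$, and exchanges the two hypotheses. So we take $\sigma=0$.

Let $Q_k=Q(u_k,v_k)$ and $Q_*=P_1\cap\{\frac13\le x_d\le\frac23\}$. The boxes $Q_1,\dots,Q_{N-2}$ lie in $\{x_d\ge\frac34\}$, and $Q_{N-1}$ lies in $\{x_d\le\frac14\}$. With (c) and \eqref{eq:sep}, this shows that $Q_0,\dots,Q_{N-1},Q_*$ are disjoint. The field $z^0$ is supported in their interiors, and equals $\zeta e_i$ on each of them for some $i$. Here $\zeta\ge0$, because $\xi_{0,a}\ge-1$, $\xi_{1,a}\ge0$ and $\sum_ab_a\le1$. This proves the first statement.

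\medskip\noindent\emph{Step 1: reduction to the boxes.}
On each box we will construct Lipschitz functions $\Phi$ and $G$, with $G=0$ on the boundary, such that almost everywhere
\begin{equation}\label{eq:local}
(\nabla(\Phi+G))_+=\zeta e_i,\qquad -\gamma\le\partial_j\Phi\le0,\qquad \partial_jG\ge-\gamma\qquad\text{for all }j.
\end{equation}
We will also show that
\begin{equation}\label{eq:compat}
\Phi(x)-\Phi(y)\le\gamma\,\sd(x,y)\qquad\text{for all $x,y$ in the union of the boxes.}
\end{equation}
Following \citet{mcshane}, we then set $\tilde\Phi(x)=\inf_y\{\Phi(y)+\gamma\,\sd(x,y)\}$, with $y$ ranging over the boxes. By \eqref{eq:compat}, this extends $\Phi$ to $\R^d$, and its partial derivatives lie in $[-\gamma,0]$. Extend $G$ by zero. Then $F=\tilde\Phi+G$ shows that $z^0$ is $\gamma$-admissible. By \eqref{eq:param}, we may assume that $\gamma\ge5D/w$.

\medskip\noindent\emph{Step 2: the boxes $Q_1,\dots,Q_{N-1}$.}
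Write $Q_k=\prod_jI_j$, let $i$ be its direction, and let $\kappa_k=C_1Js^{1-d}|I_i|$. Let $\chi(x_i)$ fall linearly from $1$ to $0$ on the last third of the cell of $v_k$, where $\zeta=0$, and equal $1$ before it. Define
\[
G(x)=\chi(x_i)\int_{-\infty}^0\zeta(x+te_i)\,dt,\qquad
\Phi(x)=\phi_k-\kappa_k\sum_{j\ne i}\frac{x_j-\min I_j}{|I_j|},
\]
where $\zeta$ is extended by zero outside the box. The levels are $\phi_k=d\sum_{l=1}^k\kappa_l$ for $0\le k\le N-2$, and $\phi_{N-1}=3D$.

We have $(\partial_iG)_+=\zeta$ and $\partial_i\Phi=0$. For $C_1$ large, $|\partial_iG|\le\kappa_k/s$ and $|\partial_jG|\le\kappa_k/|I_j|$ for $j\ne i$. Since $d\ge3$, we have $\kappa_k/s\le CJs^{-d}\le C\Lambda\le\gamma$. This gives \eqref{eq:local}.

All but $O(1)$ pipes are thin, so
\begin{equation}\label{eq:rise}
\phi_l-\phi_{k-1}\le CJs^{1-d}\big(1+s(l-k)\big)\qquad\text{for }1\le k\le l\le N-2.
\end{equation}
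In particular $\phi_{N-2}\le C\Lambda\le D$. Thus $\Phi\in[\phi_{k-1},\phi_k]\subset[0,D]$ on $Q_k$ for $1\le k\le N-2$. Likewise $d\kappa_{N-1}\le D$, so $\Phi\in[2D,3D]$ on $Q_{N-1}$.

\medskip\noindent\emph{Step 3: holes in $Q_0$ and $Q_*$.}
Fix one of these two boxes, together with its coefficients $\xi_a$ and its function $\zeta$, extended by zero. Call $a^*\in\mathcal A$ a \emph{hole} if all $3^d$ indices $a$ with $\|a-a^*\|_\infty\le1$ belong to $\mathcal A$ and have $\xi_a$ equal to the smallest atom of its law. On the cube $\|x/r-a^*\|_\infty\le1$, these $b_a$ sum to $1$ and all others vanish. Hence $\zeta=0$ on that cube.

Split the possible values of $a_d$ into $R\asymp1/(Br)$ runs, each of between $B$ and $2B$ consecutive integers. For each run $m$ and each $a'\in\Z^{d-1}$ with $\|ra'\|_\infty\le\frac32$, we ask for a hole $(a',t_{m,a'})$ with $t_{m,a'}\pm1$ in the run. There are $\lfloor B/3\rfloor$ independent candidates, and each succeeds with probability at least $K^{-3^d}$. Since $r^{-d}\le n$, the probability that some request fails, in either box, is at most $Cne^{-K/4}=o(1)$. From now on we assume that none fails.

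Partition $[\frac38-r,\frac58+r]$ into intervals $Z_1,\dots,Z_R$ of length $O(Br)$, such that $Z_m$ contains $rt$ for every $t$ in run $m$. For $x'\in[0,1]^{d-1}$, define
\[
\Theta_m(x)=\sum_{a'}\Big(\prod_{j<d}b(x_j/r-a'_j)\Big)\min\{1,(x_d/r-t_{m,a'})_+\},\qquad \Theta_0=\frac1R\sum_{m=1}^R\Theta_m.
\]
For $m\ge1$, $\Theta_m$ equals $0$ below $Z_m$ and $1$ above $Z_m$, and $|\nabla\Theta_m|\le C/r$. Consequently $\Theta_0=0$ for $x_d\le\frac13$, $\Theta_0=1$ for $x_d\ge\frac23$, and $|\nabla\Theta_0|\le C/(Rr)\le CB$. For every $m\ge0$, the derivative $\partial_d\Theta_m$ is nonnegative and vanishes where $\zeta>0$.

\medskip\noindent\emph{Step 4: the boxes $Q_0$ and $Q_*$.}
Let $\zeta_m=\zeta\,\mathbf 1\{x_d\in Z_m\}$ for $m\ge1$, and $\zeta_0=\zeta-\sum_{m\ge1}\zeta_m$. Put
\[
G=\sum_{m=0}^RG_m,\qquad G_m(x)=\int_{-\infty}^{x_d}\zeta_m(x',t)\,dt-\Theta_m(x)\int_\R\zeta_m(x',t)\,dt.
\]
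This function vanishes on the boundary of the box. For $m\ge1$, $G_m$ is supported in $\{x_d\in Z_m\}$. There, $\zeta+r|\nabla\zeta|\le CK^2Jw^{1-d}$, and therefore
\[
|\nabla G_m|\le CBK^2Jw^{1-d}\le CJw^{-d}.
\]
The random terms vanish outside the intervals $Z_m$, so $\zeta_0+w|\nabla_{x'}\zeta_0|\le CJw^{1-d}$. This gives $|\nabla G_0|\le CJw^{-d}+CBJw^{1-d}$. Altogether, $|\nabla G|\le CJw^{-d}\le D$.

The first $d-1$ sides $I_j$ of the box have length $w$. Set $\ell(x)=\frac D{dw}\sum_{j<d}(x_j-\min I_j)\in[0,D]$, and
\[
\Phi=4D(1-\Theta_0)-\ell\ \text{ on }Q_0,\qquad \Phi=2D-\ell\ \text{ on }Q_*.
\]
Then $\partial_d\Phi\le0$. Also, $\partial_d(\Phi+G)$ equals $\zeta$ minus a nonnegative term that vanishes where $\zeta>0$, so its positive part is $\zeta$. For $j<d$, the slope $\partial_j\ell=DB^2/d$ exceeds $4D|\nabla\Theta_0|+|\nabla G|\le CBD$. So $\partial_j\Phi$ and $\partial_j(\Phi+G)$ are both nonpositive. All partial derivatives of $\Phi$ and $G$ are at most $D/w\le\gamma$ in absolute value. This gives \eqref{eq:local}.

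\medskip\noindent\emph{Step 5: proof of \eqref{eq:compat}.}
Let $x$ lie in a box $X$ and $y$ in a box $Y$. If $X=Y$, the claim follows from $-\gamma\le\partial_j\Phi\le0$.

Suppose that $X=Q_l$ and $Y=Q_k$, with $1\le k,l\le N-2$. If $l<k$, then $\Phi(x)\le\Phi(y)$. If $l>k$, then $\sd(v_l,u_k)\ge1$ by (c). Using \eqref{eq:rise}, (d) and \eqref{eq:sep} in turn,
\[
\Phi(x)-\Phi(y)\le CJs^{1-d}(1+s^{3-d})\,\sd(v_l,u_k)\le C\Lambda s\,\sd(v_l,u_k)\le\gamma\,\sd(x,y).
\]

In the remaining cases, $X$ or $Y$ is one of $Q_0,Q_*,Q_{N-1}$, whose pipes join terminals. All values of $\Phi$ lie in $[-D,4D]$ and $5D\le\gamma w$, so we may assume that $\sd(x,y)<w<\frac1{12}$. By (c) and \eqref{eq:sep}, only seven pairs $(X,Y)$ are then left.
\begin{itemize}
\item The pairs $(Q_{N-1},Q_*)$ and $(Q_*,Q_{N-2})$ cannot occur, since they force $y_d-x_d\ge\frac1{12}$.
\item For $(Q_{N-2},Q_*)$, $(Q_{N-2},Q_{N-1})$ and $(Q_*,Q_{N-1})$, we have $\Phi(x)\le\Phi(y)$. Indeed, $\Phi$ lies in $[0,D]$ on $Q_{N-2}$, in $[D,2D]$ on $Q_*$, and in $[2D,3D]$ on $Q_{N-1}$.
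\item For $(Q_0,Q_1)$, we have $x_d>\frac23$, so $\Phi(x)\le0\le\Phi(y)$.
\item For $(Q_{N-1},Q_0)$, we have $y_d<\frac13$, so $\Phi(x)\le3D\le\Phi(y)$.
\end{itemize}
This proves \eqref{eq:compat} and the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
For all coefficients in $[-K^2,K^2]$, $q_\xi$ is a probability density on $\Omega$ with values in $[\frac12,\frac32]$. We pass from one hypothesis to the other by changing the law of one coefficient at a time.

Condition on all coefficients but one, and call its value $t$. The density is $q+t\psi$, where $q\ge\frac12$ is a probability density and $\psi=\omega_p\,\partial_db_a$ has integral zero. Let $\beta=\int\psi^2/q\le CJ^2w^{2-2d}r^{d-2}$. Since $nr^{d-2}=r^{-2\alpha}$, \eqref{eq:param} gives $K^4n\beta\le\frac14$ for large $n$. The likelihood ratio with respect to $q^{\otimes n}$ is
\[
\prod_{i=1}^n\Big(1+t\frac{\psi(Y_i)}{q(Y_i)}\Big)=\sum_{k=0}^nt^kA_k,\qquad A_k=\sum_{|I|=k}\ \prod_{i\in I}\frac{\psi(Y_i)}{q(Y_i)}.
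\]
The products are orthogonal under $q^{\otimes n}$, so $\E_qA_k^2=\binom nk\beta^k\le(n\beta)^k$. When we average $t$ against $\pi_--\pi_+$, the terms with $k<K$ cancel. One change therefore costs at most
\[
\sum_{k\ge K}K^{2k}(n\beta)^{k/2}\le2^{1-K}
\]
in total variation. By convexity, the same bound holds after averaging over the other coefficients. There are $O(r^{-d})=O(n)$ changes, and $n2^{-K}\to0$.
\end{proof}

\section{The Lower Bound for Weak Regularization}\label{app:small}
To finish the proof of Theorem~\ref{thm:lower}, it suffices to show that the risk with source $\mu_0$ is at least $c\eta_n^2$ for all $\gamma\ge0$. We use the bump construction of \citet{hr}, placed on a background that keeps the field nonnegative.

Take a smooth $\chi\ge0$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Take also a nonzero smooth $\psi$ supported in $(0,1)^d$. With $r=n^{-1/(2\alpha+d-2)}$, let $a\in\Z^d$ range over the $\asymp r^{-d}$ cubes $r(a+[0,1]^d)$ contained in $[\frac14,\frac34]^d$. For $\theta_a\in\{0,1\}$ and a small constant $\delta$, set
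\[
F_\theta(x)=\delta\sum_j\int_0^{x_j}\chi+\delta^2r^{\alpha+1}\sum_a\theta_a\psi(x/r-a),\qquad z_\theta=\nabla F_\theta.
\]
For $\delta$ small we have $z_\theta\ge0$, so $z_\theta$ is $\gamma$-admissible for every $\gamma\ge0$. Moreover, $\|z_\theta\|_{C^\alpha}\le C\delta$, and $\Id+z_\theta$ maps $\Omega$ onto itself. Each $T_{z_\theta}$ therefore belongs to the model.

The image of cube $a$ under $\Id+z_\theta$ does not depend on $\theta$, and on that image $T_{z_\theta}$ depends only on $\theta_a$. By \eqref{eq:inverse}, flipping $\theta_a$ changes the map there by at least $c\delta^4r^{2\alpha+d}$ in squared $L^2$ norm. The same flip changes the target density by $O(\delta^2r^{\alpha-1})$ on one cube. The $\chi^2$ divergence between the two densities is thus $O(\delta^4r^{2\alpha+d-2})=O(\delta^4/n)$. For $\delta$ small, the laws of the two samples are then within total variation $\frac12$. Assouad's lemma \citep[Theorem~2.12]{tsybakov} shows that any estimate of $\theta$ gets a constant fraction of its coordinates wrong, in expectation, for some $\theta$. Summing over the cubes gives a risk of at least $cr^{2\alpha}=c\eta_n^2$. \qed

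\end{document}
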